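# A Pseudo-True Set for Smooth Incomplete Discrete Models, with a Chi-Squared Score Test Valid Uniformly over All Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs an information criterion for possibly misspecified models with set-valued predictions and finitely many outcomes. The model must be smooth in its parameter and must make each outcome possible with probability bounded away from zero. The distribution of outcomes and covariates is unrestricted. The main results are: (i) the minimizers of the criterion form a non-empty set, which is the sharp identification region under correct specification and White's pseudo-true set in a complete model; (ii) under random sampling, a confidence set based on Rao's score statistic and a chi-squared critical value covers each minimizer asymptotically, uniformly over all distributions, with no nonparametric first stage; (iii) the confidence set is never empty, is consistent, and has root-$n$ diameter when the minimizer is unique, interior and non-degenerate; (iv) under correct specification and with suitable weights, it detects violations of Hölder order at most one at the optimal rate up to logarithms. The criterion converges to that of Kaido and Molinari as a tuning constant grows. We give an entry game in which no consistent confidence set for their limiting target has the coverage in (ii).

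**Keywords:** Misspecification, partial identification, uniform inference, Rao's score statistic.

## 1. Introduction

Researchers use incomplete models because they do not want to say how an equilibrium is selected, how a choice set is formed, or how an initial condition is drawn. The parts of the model that they do specify are approximations, and may be wrong. For complete models, White (1982) provides a way to proceed. The likelihood defines a pseudo-true value, and a score test with a robust variance delivers inference on it. With bounded scores, this asks next to nothing of the true distribution of the outcome $Y$ given the covariates $X$.

Kaido and Molinari (2024, henceforth KM) bring this program to incomplete models. Their pseudo-true set minimizes the Kullback–Leibler (KL) divergence between the data and the set of distributions that the model predicts. Their score test has a chi-squared critical value. Unlike White's, however, their score depends on the unknown conditional distribution of $Y$ given $X$. That distribution must be estimated faster than $n^{-1/4}$, and the expected score must have a quadratic remainder in it. In their entry game with continuous covariates, they verify their conditions using smoothness of order greater than the number of covariates and a margin condition. They also impose a constraint qualification. The smoothness and margin conditions restrict the selection mechanism, which is the object the researcher meant to leave free.

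This raises the question whether incomplete models admit a theory of inference as general as White's. We show that they do, provided the target is modified. We construct a pseudo-true set $\Theta^\circ(P)$ that is never empty, equals the sharp identification region under correct specification, and equals White's set when the model is complete. For smooth models with finitely many outcomes (Assumption 1) and random samples, a confidence set built on a score statistic and a $\chi^2_{d_\theta}$ critical value satisfies
$$
\liminf_{n\to\infty}\ \inf_{P}\ \inf_{\theta\in\Theta^\circ(P)}\Pr\nolimits_P(\theta\in CS_n)\ge 1-\alpha .
$$
The infimum is over *all* distributions $P$ of $(Y,X)$. The covariates may be discrete, continuous or infinite dimensional, and any number of inequalities may bind or nearly bind. Some modification is necessary: no consistent confidence set has this property for the KL pseudo-true set, even in a two-player entry game.

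The construction has three steps. First, we split the KL divergence into an ordinary likelihood for the part of the outcome that the model predicts uniquely, and a remainder. By duality, the remainder is a supremum of expectations indexed by test functions. Second, we replace the supremum with a power mean of positive parts, raised to a power slightly above one. This leaves the zeros of the criterion unchanged. Third, we show that the gradient of the new criterion is asymptotically linear uniformly over all distributions. This includes the passage from correct specification to misspecification, where moment inequality statistics ordinarily have non-standard limits.

The method has costs. Under misspecification, $\Theta^\circ(P)$ depends on weights chosen by the researcher. Under correct specification, our power guarantees for the inequality restrictions lose logarithmic factors relative to procedures that assume the model is right. The coverage results are asymptotic, and we report no simulations.

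**Related Literature.** The closest work is KM, from which we take the framework, the KL criterion and the idea of using a Rao statistic. Ponomareva and Tamer (2011) discuss the consequences of misspecification for moment inequalities. Andrews and Kwon (2024) give robust inference for finitely many unconditional inequalities, Stoye (2020) for an interval-identified scalar, and Hounyo (2026) for the minimal repairs in a finite menu, given a simultaneous confidence band. Takatsu and Kuchibhotla (2025) obtain honest confidence sets for general optimization problems by sample splitting, given an accurate estimator of the objective. We know of no earlier pseudo-true set that is sharp with continuous covariates and admits chi-squared inference over all distributions.

Under correct specification, Andrews and Shi (2013), Armstrong (2014) and Chetverikov (2018) treat conditional moment inequalities. Chen, Christensen and Tamer (2018) and Cox and Shi (2023) obtain chi-squared critical values. Epstein, Kaido and Seo (2016), Li and Henry (2022) and Kaido and Zhang (2025) allow selection to differ across observations.

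Several of our ingredients are known. The likelihood for the uniquely predicted part of the outcome is due to Bresnahan and Reiss (1990). The dual formula combines the Gibbs variational principle with the support function of the predicted set (Beresteanu, Molchanov and Molinari, 2011; Galichon and Henry, 2011). It is an instance of the duality between KL projections and growth rates of e-values (Grünwald, de Heide and Koolen, 2024). Chen and Szroeter (2014) smooth inequalities to obtain standard critical values, and Kock and Preinerstorfer (2024) combine norms of many orders to gain power. The criterion and its uniform expansion are the new elements.

**Outline.** Section 2 describes the models. Section 3 presents the impossibility result, the criterion and the inference method. Section 4 gives computational formulas, and Section 5 concludes. Appendix A proves the theorems, using lemmas proved in Appendix B.

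## 2. Notation and Motivating Example

Let $W=(Y,X)$, where $Y$ takes values in a finite set $\mathcal Y$ and $X$ in a space $\mathcal X$ with a countably generated $\sigma$-field. Let $\mathcal P$ be the set of all distributions of $W$. For $P\in\mathcal P$, write $p(\cdot|x)$ for the conditional distribution of $Y$, and $Pf=\int f\,dP$. The empirical distribution of $W_1,\dots,W_n$ is $P_n$, and $n\ge4$ throughout. The symbol $\nabla$ denotes differentiation in $\theta\in\Theta\subset\mathbb R^{d_\theta}$.

The model states that $Y\in G(U|X;\theta)$, where $G$ is a measurable correspondence with non-empty values and $U\sim F_\theta$ is independent of $X$. For $S,A\subseteq\mathcal Y$, put
$$
\pi_\theta(S|x)=F_\theta\{u:G(u|x;\theta)=S\},\qquad \nu_\theta(A|x)=\sum_{S\subseteq A}\pi_\theta(S|x).
$$
The conditional distributions that the model predicts are
$$
\mathfrak q_{\theta,x}=\Big\{\sum_S\pi_\theta(S|x)\,\sigma_S:\ \sigma_S\text{ is a distribution on }S\Big\}.
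$$
Equivalently, $q\in\mathfrak q_{\theta,x}$ if and only if $q(A)\ge\nu_\theta(A|x)$ for all $A$ (Artstein, 1983). The sharp identification region is $\Theta_I(P)=\{\theta:p(\cdot|X)\in\mathfrak q_{\theta,X}\text{ a.s.}\}$. The model is *correctly specified* if $\Theta_I(P)\neq\emptyset$.

**Assumption 1.** (a) $\Theta$ is compact and convex, with non-empty interior. (b) Each $\pi_\theta(S|x)$ has three continuous derivatives in $\theta$, bounded uniformly on $\Theta\times\mathcal X$. (c) For some $c>0$, $\sum_{S\ni y}\pi_\theta(S|x)\ge c$ for all $y$, $x$ and $\theta$.

Derivatives at the boundary of $\Theta$ are defined by continuity. The assumption concerns only the model, so it can be checked without data. Part (b) asks for more derivatives in $\theta$ than KM do. Part (c) is the counterpart of their lower bound on the profiled likelihood.

Fix a partition of $\mathcal Y$ into *blocks* such that $\pi_\theta(S|x)=0$ unless $S$ lies within one block. Let $B(y)$ be the block containing $y$. The partition with a single block is always allowed. If the model is complete, we take the blocks to be singletons. The model predicts $B(Y)$ uniquely, with negative log-likelihood
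$$
\ell_\theta(w)=-\ln\nu_\theta(B(y)|x).
$$

**Example 1** (Entry game). As in Tamer (2003), firm $j=1,2$ earns $Y_j(X_j^\top\beta_j+\delta_jY_{3-j}+U_j)$, with $\delta_j\le0$. Let $G$ be the set of pure strategy equilibria. With probability one, $G$ is a singleton or $\{(1,0),(0,1)\}$, so blocks can be defined by the number of entrants. Suppose $X$ is bounded, $\Theta$ satisfies (a), and $U$ is normal with unit variances and correlation bounded away from $\pm1$. Each $\pi_\theta(S|x)$ is then a sum of normal rectangle probabilities, and Assumption 1 holds. Values with $\delta_1\delta_2=0$, where KM's constraint qualification fails, are allowed. $\square$

## 3. Information-Based Inference Valid for All Distributions

### 3.1 The Kullback–Leibler Pseudo-True Set and Its Limits

KM's criterion and pseudo-true set are
$$
K(\theta;P)=\mathbb E\Big[\min_{q\in\mathfrak q_{\theta,X}}\sum_yp(y|X)\ln\frac{p(y|X)}{q(y)}\Big],\qquad \Theta^{KL}(P)=\operatorname*{arg\,min}_{\theta\in\Theta}K(\theta;P).
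$$

Suppose $X=(X_1,V)$, where $V\in[0,1]$ does not enter $G$ but may affect selection. Call a correspondence $P\mapsto\Theta^\dagger(P)$ *label-free* if it depends on $P$ only through the joint law of $(X_1,p(\cdot|X))$. Such a correspondence ignores which values of $V$ are close to each other. The set $\Theta^{KL}$ is label-free. So is the set obtained from any other discrepancy between $p(\cdot|x)$ and $\mathfrak q_{\theta,x}$, aggregated over $x$ by an expectation or an essential supremum.

**Theorem 3.1.** *Let $P^{(1)}$ and $P^{(2)}$ be correctly specified and give the same law to $(Y,X_1)$. Under both, let $V$ be uniform and independent of $X_1$, and let $p(\cdot|x_1,v)$ be constant in $v$ on each of $N_0$ equal subintervals of $[0,1]$. Let $\Theta^\dagger$ be label-free with non-empty values. Then there is $\theta^\dagger\in\Theta$ such that, for every $n$ and every confidence set $C_n$ based on a random sample,*
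$$
\min_{j=1,2}\Pr\nolimits_{P^{(j)}}(\theta^\dagger\in C_n)\ \ge\ \inf_{P\in\mathcal P}\ \inf_{\theta\in\Theta^\dagger(P)}\Pr\nolimits_P(\theta\in C_n).
$$

If the two identification regions are disjoint, then $\theta^\dagger$ lies outside one of them. A confidence set with uniform coverage $1-\alpha$ therefore keeps a fixed false value with asymptotic probability at least $1-\alpha$, although the model is correct.

**Example 1** (Specialized). As in KM's Section 3.4, let $\beta_j=0$ and let $U$ be uniform on $[0,1]^2$, so that $(0,0)$ can be dropped from $\mathcal Y$. Put $\vartheta_j=1+\delta_j\in[0.1,0.9]$ and $X=V$. The model's restrictions are
$$
q(1,1)=\vartheta_1\vartheta_2,\qquad q(1,0)\le1-\vartheta_2,\qquad q(0,1)\le1-\vartheta_1 .
$$
Under $P^{(1)}$, let $\vartheta=(0.5,0.4)$ and resolve multiplicity in favor of $(1,0)$ exactly when $V\le1/3$. Under $P^{(2)}$, let $\vartheta=(0.4,0.5)$ and do so exactly when $V\le2/3$. Both assign probabilities $0.2,0.4,0.4$ to $(1,1),(1,0),(0,1)$. The identification regions are the singletons $\{(0.5,0.4)\}$ and $\{(0.4,0.5)\}$. $\square$

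The theorem does not contradict KM's coverage result, which restricts $p$. It shows that a target suited to unrestricted $p$ has to treat some functions of the covariates differently from others. The weights introduced next do this.

### 3.2 The Criterion and the Pseudo-True Set

For a bounded measurable *test function* $h:\mathcal Y\times\mathcal X\to\mathbb R$, let $|h|(x)=\max_y|h(y,x)|$ and
$$
u_h(w;\theta)=h(y,x)-\ln\sum_{S\subseteq B(y)}\frac{\pi_\theta(S|x)}{\nu_\theta(B(y)|x)}\max_{y'\in S}e^{h(y',x)} .
$$
Let $K^B(\theta;P)$ be the expected KL divergence between the true and the predicted conditional distributions of $B(Y)$. It equals $P\ell_\theta$ minus a term free of $\theta$. Lemma B.2 shows that
$$
K(\theta;P)=K^B(\theta;P)+\sup_hPu_h(\cdot\,;\theta).\tag{3.1}
$$
Each term in the supremum can be estimated by a sample mean. The difficulty lies in the supremum itself, which we now replace.

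Take a countable algebra $\mathcal A$ generating the $\sigma$-field of $\mathcal X$. Let $h_1,h_2,\dots$ list all test functions for which each $h(y,\cdot)$ takes finitely many rational values, on sets in $\mathcal A$. Choose:

- weights $w_k>0$ with $\sum_kw_k=1$;
- an integer $R\ge4$;
- weights $a_r\ge0$ on the integers $r\ge R$, with $\sum_ra_r=1$ and $\sum_ra_rr^3<\infty$.

For $b=(k,i)$ with $i=0,1,\dots$, let $h_b$ be $2^{-i}$ times the truncation of $h_k$ to $[-R,R]$. Give $b$ the probability $\mu(b)=w_k2^{-i-1}$, and write $\|f\|_r=(\sum_b\mu(b)|f_b|^r)^{1/r}$. Define
$$
g_b=u_{h_b}-|h_b|^2/R,\qquad m_b(\theta;P)=Pg_b(\cdot\,;\theta),\qquad M_r(\theta;P)=\|m(\theta;P)_+\|_r ,
$$
where $t_+=\max\{t,0\}$. We call $m_b$ the *gain* of $h_b$.

**Definition 3.1.** Let
$$
J(\theta;P)=\sum_ra_rM_r(\theta;P)^{1+1/r},\qquad Q(\theta;P)=P\ell_\theta+J(\theta;P).
$$
The *pseudo-true set* is $\Theta^\circ(P)=\operatorname*{arg\,min}_{\theta\in\Theta}Q(\theta;P)$. Equivalently, it minimizes the information criterion $I=K^B+J$.

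**Theorem 3.2.** *Under Assumption 1, the following hold for every $P\in\mathcal P$.*

*(i) $\Theta^\circ(P)$ is non-empty and compact.*

*(ii) $I(\theta;P)\ge0$, with equality if and only if $\theta\in\Theta_I(P)$. Hence $\Theta^\circ(P)=\Theta_I(P)$ under correct specification.*

*(iii) If the model is complete, then $J\equiv0$ and $\Theta^\circ(P)$ is the set of maximizers of the expected log-likelihood.*

*(iv) Let $R\to\infty$, with $(h_k,w_k)$ fixed and any admissible $(a_r)$. Then $\sup_\theta|I(\theta;P)-K(\theta;P)|\to0$ and $\sup_{\theta\in\Theta^\circ(P)}\operatorname{dist}(\theta,\Theta^{KL}(P))\to0$.*

From now on $R$ and $(a_r)$ are fixed. Unless stated otherwise, constants $C$ depend only on these, on $|\mathcal Y|$ and $\Theta$, and on the bounds in Assumption 1.

### 3.3 The Score Function

For bounded $f=(f_b)$, write $\Phi_r(f)=\|f_+\|_r^{1+1/r}$, so that $J=\sum_ra_r\Phi_r(m)$. By Lemma B.3, $Q(\cdot\,;P)$ is twice continuously differentiable for every $P$. The score is $\Psi(\theta;P)=\nabla Q(\theta;P)$. Differentiating it with respect to $P$ gives the uncentered influence function
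$$
\xi(w;\theta,P)=\nabla\ell_\theta(w)+\sum_ra_r\xi_r(w;\theta,P),\qquad
\xi_r=\Phi_r'(m)[\nabla g(w)]+\Phi_r''(m)[\nabla m,g(w)].\tag{3.2}
$$
We set $\xi_r=0$ when $M_r=0$. Section 4 gives explicit formulas. Define the truncated version
$$
\xi^\circ=\nabla\ell_\theta+\sum_ra_r\xi_r\mathbf 1\{M_r\ge1/n\},
$$
and the rate
$$
\rho_n=\sum_ra_rr^3n^{-1/r}.
$$
By dominated convergence, $\rho_n\to0$. If $a_R=1$, then $\rho_n=R^3n^{-1/R}$. If $a_r\propto r^{-5}$, then $\rho_n\le C/\ln n$.

**Theorem 3.3.** *Let Assumption 1 hold and let the sample be i.i.d. from $P$. For all $n$, $P\in\mathcal P$ and $\theta\in\Theta$, we have $\sup_w\|\xi^\circ(w;\theta,P)\|\le C\sqrt n\rho_n$ and*
$$
\mathbb E\Big[\sqrt n\,\big\|\Psi(\theta;P_n)-\Psi(\theta;P)-(P_n-P)\xi^\circ\big\|+\big\|\xi(\cdot\,;\theta,P_n)-\xi^\circ\big\|_{L^2(P_n)}\Big]\le C\rho_n .\tag{3.3}
$$

This is the central result, and the reason for it is as follows. The gain is strongly concave in the test function, and the family of test functions is closed under halving. So whenever a test function has positive gain, its variance is bounded by a multiple of the gain of its half. The sampling error in $M_r$ is then of order $\sqrt{M_r/n}+1/n$. If $M_r$ is much larger than $1/n$, the relative error is small and a Taylor expansion applies. If it is not, the exponent $1+1/r$ makes that part of the score of order $n^{-1/2-1/r}$, which is negligible.

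### 3.4 Rao's Test Statistic and Uniform Coverage

Let $\hat\Sigma_\theta$ be the sample covariance matrix of $\xi(W_i;\theta,P_n)$. Choose $\varepsilon_n>0$ with $\varepsilon_n\to0$ and $\rho_n^2/\varepsilon_n\to0$, for example $\varepsilon_n=\rho_n$. Let $N(\theta)=\{z:z^\top(\theta'-\theta)\le0\ \forall\theta'\in\Theta\}$ be the normal cone of $\Theta$, and define
$$
T_n(\theta)=\min_{z\in N(\theta)}\ n\,(\Psi(\theta;P_n)+z)^\top(\hat\Sigma_\theta+\varepsilon_n\mathrm{Id})^{-1}(\Psi(\theta;P_n)+z).
$$
At interior points $N(\theta)=\{0\}$, and $T_n$ is Rao's statistic with a regularized variance.

A score test cannot exclude stationary points that are not minimizers. We remove these with a level set, in the spirit of Chernozhukov, Hong and Tamer (2007). Write $Q_n=Q(\cdot\,;P_n)$ and $J_n=J(\cdot\,;P_n)$, and let $\hat\theta$ be a measurable minimizer of $Q_n$. Put
$$
\lambda_n=(\ln n)^2/n,\qquad \hat s(\theta)=P_n(\ell_\theta-\ell_{\hat\theta})^2+J_n(\theta)+J_n(\hat\theta).
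$$
With $c_{d_\theta,\alpha}$ the $1-\alpha$ quantile of $\chi^2_{d_\theta}$, the confidence set is
$$
CS_n=\Big\{\theta\in\Theta:\ T_n(\theta)\le c_{d_\theta,\alpha},\quad Q_n(\theta)-Q_n(\hat\theta)\le\sqrt{\lambda_n\hat s(\theta)}+\lambda_n\Big\}.\tag{3.4}
$$

**Theorem 3.4.** *Let Assumption 1 hold and let $\alpha\in(0,1)$.*

*(i) In every sample, $\hat\theta\in CS_n$.*

*(ii) Under i.i.d. sampling,*
$$
\liminf_{n\to\infty}\ \inf_{P\in\mathcal P}\ \inf_{\theta\in\Theta^\circ(P)}\Pr\nolimits_P(\theta\in CS_n)\ge1-\alpha .
$$

*(iii) Suppose instead that $(X_i,U_i)$ are i.i.d., with $U_i\sim F_{\theta_0}$ independent of $X_i$, and that $Y_i\in G(U_i|X_i;\theta_0)$ a.s. Selection may be heterogeneous and arbitrarily dependent across $i$. Then $\liminf_n\Pr(\theta_0\in CS_n)\ge1-\alpha$, uniformly over $\theta_0\in\Theta$, the law of $X$ and the selection.*

Part (ii) requires no identification, interiority or non-singular variance. The same formula (3.4) is used in (ii) and (iii).

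### 3.5 Size of the Confidence Set

**Theorem 3.5.** *Let Assumption 1 hold and let the sample be i.i.d. from $P$.*

*(i) With probability at least $1-C/\ln n$, every $\theta\in CS_n$ satisfies $I(\theta;P)\le\min_\Theta I(\cdot\,;P)+C\sqrt{\lambda_n}$. For each fixed $P$, $\sup_{\theta\in CS_n}\operatorname{dist}(\theta,\Theta^\circ(P))\to0$ in probability.*

*(ii) Fix $P$. Suppose that $\Theta^\circ(P)=\{\theta^\circ\}$, that $\theta^\circ$ is interior, and that $H=\nabla^2Q(\theta^\circ;P)$ is non-singular. Let $\Sigma=\operatorname{Var}\xi(W;\theta^\circ,P)$. Then*
$$
\sqrt n(\hat\theta-\theta^\circ)\xrightarrow{d}N(0,H^{-1}\Sigma H^{-1}),\qquad\operatorname{diam}CS_n=O_P(n^{-1/2}),
$$
*and $\nabla^2Q_n(\hat\theta)$ and $\hat\Sigma_{\hat\theta}$ are consistent for $H$ and $\Sigma$. If $\Sigma$ is non-singular, then $\Pr(\theta^\circ\in CS_n)\to1-\alpha$.*

*(iii) Suppose the model is correctly specified and $a_r\propto r^{-5}$. Fix $\kappa>0$, and let $\eta_n=(\ln n)^6/n$. With probability at least $1-C/\ln n$,*
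$$
\mathbb E\big[\mathbf 1\{X\in E\}(\nu_\theta(A|X)-p(A|X))\big]\le C_\kappa\sqrt{P(X\in E)\,\eta_n}\tag{3.5}
$$
*simultaneously for all $\theta\in CS_n$ and all $(A,E)$ such that $\mathbf 1\{y\notin A,x\in E\}$ is listed with weight $w_k\ge n^{-\kappa}$.*

Part (ii) is the analog of White's sandwich theorem, and it gives Wald intervals for components of $\theta^\circ$. If the model is also correct, then $J$ and its first two derivatives vanish at $\theta^\circ$ and $\xi=\nabla\ell_{\theta^\circ}$. In that case $H=\Sigma$ is the Fisher information in $B(Y)$. Part (iii) allows partial identification. It says that every retained value satisfies each listed inequality up to sampling error and a logarithmic factor.

**Corollary 3.1.** *In the setting of Theorem 3.5(iii), let $\mathcal X=[0,1]^{d_X}$, and let $X$ have a density bounded away from zero. Suppose that, for some $\kappa'$, each $\mathbf 1\{y\notin A,x\in E\}$ with $E$ a dyadic cube of side $2^{-j}$ has weight at least $2^{-\kappa'(j+1)}$. Suppose also that $x\mapsto\nu_\theta(A|x)-p(A|x)$ is Hölder of order $s\in(0,1]$, uniformly in $\theta$ and $A$. Then, with probability at least $1-C/\ln n$,*
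$$
\sup_{\theta\in CS_n}\ \sup_x\ \max_A\ \big(\nu_\theta(A|x)-p(A|x)\big)\le C'\eta_n^{s/(2s+d_X)},
$$
*where $C'$ depends also on $\kappa'$, $d_X$, and the density and Hölder bounds.*

Up to the power of the logarithm, this is the fastest rate at which a test can detect violations of a conditional moment inequality uniformly over a Hölder class (see Chetverikov, 2018). The procedure does not use $s$, and its validity does not depend on the Hölder condition.

### 3.6 Conditional Moment Inequalities

The argument also applies outside discrete models. Let $W$ take values in any measurable space, with $X$ a function of $W$. Let $\Theta_I(P)=\{\theta:\mathbb E[\varphi(W;\theta)|X]\le0\text{ a.s.}\}$ for an $\mathbb R^L$-valued moment function $\varphi$. Set $\ell_\theta=0$, $I=J$ and $u_h=h(x)^\top\varphi(w;\theta)$. Let $h_k$ list the non-negative, rational, $\mathcal A$-simple functions from $\mathcal X$ to $\mathbb R^L$.

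**Corollary 3.2.** *Suppose Assumption 1(a) holds, and $\varphi$ is bounded with three bounded continuous derivatives in $\theta$. Then Theorems 3.2(i)–(ii), 3.3, 3.4(i)–(ii) and 3.5 hold. In (3.5), the left side becomes $\mathbb E[\mathbf 1\{X\in E\}\varphi_j(W;\theta)]$, and the weight condition refers to $\mathbf 1\{x\in E\}$ times the $j$th unit vector.*

## 4. Computation of the Score Function

The score and its variance are explicit functions of sample means. If $M_r>0$, put $z_b=(m_b)_+/M_r$ and $D_r=\sum_b\mu(b)z_b^{r-1}\nabla m_b$. Then
$$
\nabla\Phi_r(m)=(1+\tfrac1r)M_r^{1/r}D_r,
$$
$$
\xi_r(w)=(1+\tfrac1r)M_r^{1/r}\sum_b\mu(b)\Big\{z_b^{r-1}\nabla g_b(w)+\frac{(r-1)z_b^{r-2}\nabla m_b-(r-1-\frac1r)z_b^{r-1}D_r}{M_r}\,g_b(w)\Big\}.
$$
Only test functions with positive gain contribute. No conditional probability is estimated, no projection on $\mathfrak q_{\theta,x}$ is computed, and no resampling is needed.

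In practice one would use a finite list. The proofs of Theorems 3.3 and 3.4, of the first claim in Theorem 3.5(i), and of Theorem 3.5(iii) do not use the richness of the list. Their constants do not depend on the list or on $(w_k)$. These results therefore hold for non-random finite lists that change with $n$. The target is then the pseudo-true set of the list in use. It is non-empty, contains $\Theta_I(P)$, and is White's set in a complete model. For Corollary 3.1, a list of $O(2^{|\mathcal Y|}n)$ indicator functions suffices.

## 5. Conclusions

For smooth incomplete models with finitely many outcomes, robustness to misspecification does not require restrictions on the distribution of the data or on the selection mechanism. It does require a different target from the KL pseudo-true set. Replacing the supremum in the dual KL formula with a power mean preserves the sharp identification region and White's pseudo-true set, and it yields a chi-squared score test that is asymptotically valid uniformly over all distributions. The finite-sample choice of weights remains open. So does uniform inference on subvectors by methods sharper than projection.

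## Appendix A. Proofs of Main Theorems

The lemmas in Appendix B do not rely on anything proved here.

**Proof of Theorem 3.1.** We use a randomization device familiar from Robins and Ritov (1997) and Barber (2020). Order $\mathcal Y$, and let $y_j(x,\cdot)$ be the quantile function of $p(\cdot|x)$ under $P^{(j)}$. Let $N$ be a multiple of $N_0$ and let $\omega\in[0,1)^N$. Define $P^{j,\omega}$ by keeping the law of $X$ and setting
$$
Y=y_j\big(X,\operatorname{frac}(NV+\omega_{\lceil NV\rceil})\big).
$$
Given $X_1$ and the cell $\lceil NV\rceil$, the fractional part is uniform and $y_j(X,\cdot)$ is fixed. So $(Y,X_1)$ has the same law under $P^{j,\omega}$ as under $P^{(j)}$. Under $P^{j,\omega}$, moreover, $p(\cdot|X)$ is the point mass at $Y$. The law of $(X_1,p(\cdot|X))$ is therefore the same for all $j$, $N$ and $\omega$, and so is $\Theta^\dagger(P^{j,\omega})$. Let $\theta^\dagger$ be a point of this set.

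Now draw $\omega$ uniformly, and sample $n$ observations from $P^{j,\omega}$. If the $V_i$ fall in distinct cells, then given the covariates the $Y_i$ are independent, with the same conditional laws as under $P^{(j)}$. Two observations share a cell with probability at most $n^2/N$. Hence
$$
\Pr\nolimits_{P^{(j)}}(\theta^\dagger\in C_n)\ge\inf_\omega\Pr\nolimits_{P^{j,\omega}}(\theta^\dagger\in C_n)-n^2/N .
$$
Let $N\to\infty$. $\blacksquare$

**Proof of Theorem 3.2.** Part (i) follows from continuity of $Q$ on the compact set $\Theta$.

*Part (ii).* Write $K^W=K-K^B$. By Lemma B.2, $m_b\le K^W$ for all $b$, so $K^W=0$ implies $J=0$. Conversely, if $K^W>0$, then $Pu_{h_k}>0$ for some $k$. For small rational $t>0$, the function $th_k$ is in the list and is not truncated. By concavity, its gain is at least $tPu_{h_k}-t^2\sup|h_k|^2/R>0$. Hence $J>0$. Thus $I=0$ if and only if $K=0$, that is, if and only if $\theta\in\Theta_I(P)$.

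*Part (iii).* With singleton blocks $u_h\equiv0$, so $m_b\le0$ for all $b$.

*Part (iv).* For $r\ge R\ge\sup|h_k|$,
$$
K^W\ge M_r\ge M_R\ge(w_k/2)^{1/R}\big(Pu_{h_k}-\sup|h_k|^2/R\big)_+ .
$$
By Lemma B.2, $M_R\to K^W$ at each $\theta$. By Lemma B.1(i), these functions have a common Lipschitz constant, so the convergence is uniform. Also $t^{1+1/r}\to t$ uniformly on $[0,\ln(1/c)]$ as $r\to\infty$. Hence $J\to K^W$ uniformly. The claim about minimizers follows because $K$ is continuous and $\Theta$ is compact. $\blacksquare$

**Proof of Theorem 3.3.** By Lemma B.3(iii), $\sup_w\|\xi_r\|\le Crn^{1/2-1/r}$ when $M_r\ge1/n$. Since $\sqrt n\rho_n\ge1$, the bound on $\xi^\circ$ follows.

Fix $r$, put $\gamma=1/r$, and adopt the notation of Lemma B.4. Let $\psi(t)=\nabla\Phi_r(m^t)$, $\xi^t=\xi_r(\cdot\,;\theta,P^t)$ and $\xi_r^\circ=\xi^0\mathbf 1\{M(0)\ge1/n\}$. We show that
$$
\sqrt n\,\|\psi(1)-\psi(0)-(P_n-P)\xi^\circ_r\|+\|\xi^1-\xi^\circ_r\|_{L^2(P_n)}\le Cr^2Z^2n^{-\gamma}.\tag{A.1}
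$$
Since $\mathbb EZ^2\le Cr$, taking expectations and summing against $a_r$ then gives (3.3). Below we use that $M(t)\le C$, $\gamma\le1/4$ and $Z\ge1$.

*Case 1: $\sqrt{M(0)}\ge2C_1\sqrt e$.* By (B.6), $M(t)\ge e\ge1/n$ for all $t\in[0,1]$. In particular $\xi^\circ_r=\xi^0$. Write $M=M(t)$. By (B.2) and (B.5),
$$
\|\delta\|_{[t]}+\|\nabla\delta\|_{[t]}\le C\sqrt{eM},\qquad\|\nabla m^t\|_{[t]}+\|\sqrt{v^1}\|_{[t]}\le C\sqrt M .
$$
We have $\psi'(0)=(P_n-P)\xi^0$. With the derivatives of $\Phi_r$ evaluated at $m^t$,
$$
\psi''(t)=2\Phi_r''[\nabla\delta,\delta]+\Phi_r'''[\nabla m^t,\delta,\delta],
$$
$$
\tfrac{d}{dt}\xi^t=\Phi_r''[\delta,\nabla g]+\Phi_r''[\nabla\delta,g]+\Phi_r'''[\delta,\nabla m^t,g].
$$
The $L^2(P_n)$ norms of $g_b$ and $\nabla g_b$ are at most $C\sqrt{v^1_b}$. Lemma B.3(ii) therefore gives
$$
\|\psi''(t)\|\le Cr^2eM^{\gamma-1/2}\le Cr^2e^{1/2+\gamma},\qquad
\big\|\tfrac d{dt}\xi^t\big\|_{L^2(P_n)}\le Cr^2\sqrt e\,M^{\gamma-1/2}\le Cr^2e^\gamma .
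$$
Integrating over $t$ and substituting $e=Z^2/n$ yields (A.1).

*Case 2: $\sqrt{M(0)}<2C_1\sqrt e$.* Now $M(t)\le Ce$ for all $t$. Lemma B.3(iii), applied to $P$ and to $P_n$, gives
$$
\|\psi(0)\|+\|\psi(1)\|\le Ce^{1/2+\gamma},\qquad\|\xi^1\|_{L^2(P_n)}\le Cre^\gamma .
$$
If $M(0)<1/n$, then $\xi^\circ_r=0$ and (A.1) follows. Otherwise, (B.5) gives $\|\delta\|_{[0]}+\|\nabla\delta\|_{[0]}\le Ce$ and $\|\sqrt{v^1}\|_{[0]}\le C\sqrt e$. By Lemma B.3(i)–(ii),
$$
\|(P_n-P)\xi^0\|\le CrM(0)^{\gamma-1/2}e,\qquad\|\xi^0\|_{L^2(P_n)}\le CrM(0)^{\gamma-1/2}\sqrt e .
$$
Since $M(0)^{\gamma-1/2}\le n^{1/2-\gamma}$, (A.1) follows again. $\blacksquare$

**Proof of Theorem 3.4.** A minimizer $\theta$ of $Q(\cdot\,;P)$ on the convex set $\Theta$ satisfies $-\Psi(\theta;P)\in N(\theta)$. Applied to $P_n$, this gives $T_n(\hat\theta)=0$, which proves (i).

*Part (ii).* Let $P$ and $\theta\in\Theta^\circ(P)$ vary arbitrarily with $n$. Put
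$$
\Omega=\operatorname{Var}_P(\xi^\circ)+\varepsilon_n\mathrm{Id},\qquad\zeta_i=\Omega^{-1/2}(\xi^\circ(W_i)-P\xi^\circ).
$$
Then $\operatorname{Var}\zeta_i=\mathrm{Id}-\varepsilon_n\Omega^{-1}\le\mathrm{Id}$. By Theorem 3.3, $\|\zeta_i\|/\sqrt n\le C\rho_n/\sqrt{\varepsilon_n}\to0$. Every subsequence has a further subsequence on which $\operatorname{Var}\zeta_i\to\Gamma\le\mathrm{Id}$. Along it, Lindeberg's theorem gives $n^{-1/2}\sum_i\zeta_i\xrightarrow{d}N(0,\Gamma)$.

Each entry of $n^{-1}\sum_i\zeta_i\zeta_i^\top$ has variance at most $d_\theta\sup\|\zeta_i\|^2/n\to0$. So the sample covariance of the $\zeta_i$ equals $\operatorname{Var}\zeta_i+o_P(1)$. Because $\|\Omega^{-1/2}\|\rho_n\to0$, (3.3) and the Cauchy–Schwarz inequality give
$$
\Omega^{-1/2}(\hat\Sigma_\theta+\varepsilon_n\mathrm{Id})\Omega^{-1/2}\xrightarrow{p}\mathrm{Id},\qquad\sqrt n\,\Omega^{-1/2}(\Psi(\theta;P_n)-\Psi(\theta;P))\xrightarrow{d}N(0,\Gamma).
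$$
Taking $z=-\Psi(\theta;P)$ bounds $T_n(\theta)$ by a variable that converges in distribution to $\|N(0,\Gamma)\|^2$. This limit is stochastically dominated by $\chi^2_{d_\theta}$. Hence $\limsup_n\Pr(T_n(\theta)>c_{d_\theta,\alpha})\le\alpha$.

It remains to check the second condition in (3.4). Since $Q(\theta;P)\le Q(\hat\theta;P)$, Lemma B.5 gives
$$
Q_n(\theta)-Q_n(\hat\theta)\le|(P_n-P)(\ell_\theta-\ell_{\hat\theta})|+|J_n-J|(\theta)+|J_n-J|(\hat\theta)\le5\sqrt{e_n\hat s(\theta)}+4e_n .
$$
The condition therefore holds on the event $\mathcal E_n=\{e_n\le\lambda_n/25\}$. By Markov's inequality, $\Pr(\mathcal E_n)\ge1-C/\ln n$.

*Part (iii).* Let $G_i=G(U_i|X_i;\theta_0)$ and $\bar g_{b,i}=\max_{y\in G_i}g_b(y,X_i;\theta_0)$. These variables are i.i.d. across $i$, are bounded in absolute value by $C|h_b|(X_i)$, and dominate $g_b(W_i;\theta_0)$. Let $v_b=\mathbb E|h_b|^2(X)$. Jensen's inequality, conditional on $X_i$ and the block containing $G_i$, gives $\mathbb E\bar g_{b,i}\le-v_b/R$.

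Define $Z_b$ and $Z$ as in the proof of Lemma B.4, using the averages of $\bar g_{b,i}$. Then
$$
m_b(\theta_0;P_n)\le-v_b/R+Z_b\sqrt{v_b/n}+Z_b^2/n\le CZ_b^2/n .
$$
So $M_r(\theta_0;P_n)\le CZ^2/n$, with $\mathbb EZ^2\le Cr$. Applying Lemma B.3(iii) to $P_n$, we get
$$
\mathbb E\big[\sqrt n\|\nabla J_n(\theta_0)\|+\|\xi(\cdot\,;\theta_0,P_n)-\nabla\ell_{\theta_0}\|_{L^2(P_n)}\big]\le C\rho_n,\qquad\mathbb EJ_n(\theta_0)\le C/n .
$$
The pairs $(B(Y_i),X_i)$ are i.i.d. whatever the selection. Moreover $\mathbb E\nabla\ell_{\theta_0}=0$, and $\theta_0$ minimizes $\mathbb E\ell_\theta$. The argument for $T_n$ in part (ii) thus applies with $\xi^\circ=\nabla\ell_{\theta_0}$ and $z=0$. Finally, the bounds on $\ell_\theta$ in Lemma B.5 give
$$
Q_n(\theta_0)-Q_n(\hat\theta)\le\sqrt{e_n\hat s(\theta_0)}+2e_n+J_n(\theta_0).
$$
So the second condition in (3.4) holds with probability tending to one, uniformly. $\blacksquare$

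**Proof of Theorem 3.5.** *Part (i).* Work on $\mathcal E_n$, and take $\theta\in CS_n$ and $\theta^\circ\in\Theta^\circ(P)$. The quantities $\ell_\theta$, $J$ and $\hat s$ are bounded. By Lemma B.5 and (3.4),
$$
Q(\theta;P)-Q(\theta^\circ;P)\le Q_n(\theta)-Q_n(\hat\theta)+C\sqrt{\lambda_n}\le C\sqrt{\lambda_n}.
$$
The second claim follows from continuity of $Q$ and compactness of $\Theta$.

*Part (ii).* By (B.1) and the uniform strong law, almost surely $\nabla^jm_b(\cdot\,;P_n)\to\nabla^jm_b(\cdot\,;P)$ uniformly on $\Theta$, for every $b$ and $j\le2$. The same holds for the averages of $\ell_\theta$. On this event, let $\theta_n\to\theta$. By dominated convergence in $b$, $M_r(\theta_n;P_n)\to M_r(\theta;P)$.

If this limit is positive, then $\nabla^2\Phi_r(m)$ at $(\theta_n,P_n)$ converges to its value at $(\theta,P)$, again by dominated convergence. So does $\xi_r$, uniformly in $w$. If the limit is zero, Lemma B.3(iii) shows that $\nabla^2\Phi_r(m)$ and $\|\xi_r\|_{L^2(P_n)}$ tend to zero.

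The numbers $M_r(\theta;P)$ are non-decreasing in $r$, and are either all zero or all positive. Lemma B.3(iii) therefore bounds the $r$th terms by a multiple of $r$, and we may sum over $r$. Thus
$$
\nabla^2Q_n(\theta_n)\to\nabla^2Q(\theta;P),\qquad\|\xi(\cdot\,;\theta_n,P_n)-\xi(\cdot\,;\theta,P)\|_{L^2(P_n)}\to0 .
$$
In particular $\nabla^2Q_n$ converges uniformly on $\Theta$. Since $\hat\theta\xrightarrow{p}\theta^\circ$ by part (i), both matrix estimators are consistent.

For large $n$, $\xi^\circ=\xi$ at $(\theta^\circ,P)$. By (3.3), $\sqrt n\Psi(\theta^\circ;P_n)\xrightarrow{d}N(0,\Sigma)$. By part (i), uniformly over $\theta\in CS_n$,
$$
\Psi(\theta;P_n)=\Psi(\theta^\circ;P_n)+(H+o_P(1))(\theta-\theta^\circ).
$$
With probability tending to one, $CS_n$ lies in the interior of $\Theta$. Then $\Psi(\hat\theta;P_n)=0$, which gives the limit law of $\hat\theta$. By Lemma B.3(iii), $\|\hat\Sigma_\theta\|\le C$, so $\|\Psi(\theta;P_n)\|\le C/\sqrt n$ on $CS_n$ for large $n$. This gives the diameter. If $\Sigma$ is non-singular, then $T_n(\theta^\circ)\xrightarrow{d}\chi^2_{d_\theta}$, and $\theta^\circ$ meets the second condition in (3.4) on $\mathcal E_n$.

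*Part (iii).* Take $\theta_0\in\Theta_I(P)$, so that $J(\theta_0)=0$, and put $f=\ell_\theta-\ell_{\theta_0}$. Then $Pf=K^B(\theta)$ and $Pe^{-f}=1$. Since $f$ is bounded, $f^2\le C(e^{-f}-1+f)$, and so $Pf^2\le CK^B(\theta)$. On $\mathcal E_n$, Lemma B.5 gives, for all $\theta$,
$$
Q_n(\theta)-Q_n(\theta_0)\ge I(\theta)-C\sqrt{\lambda_nI(\theta)}-C\lambda_n\ge I(\theta)/2-C\lambda_n .
$$
Taking $\theta=\hat\theta$ shows that $I(\hat\theta)\le C\lambda_n$. By Lemma B.5 again, $\hat s(\theta)\le C(I(\theta)+\lambda_n)$. Since $Q_n(\hat\theta)\le Q_n(\theta_0)$, every $\theta\in CS_n$ satisfies
$$
I(\theta)/2\le C\sqrt{\lambda_n(I(\theta)+\lambda_n)}+C\lambda_n,\quad\text{and hence}\quad I(\theta)\le C\lambda_n .\tag{A.2}
$$

Fix such a $\theta$, and a pair $(A,E)$ as in the statement. Let $h_b=t\mathbf 1\{y\notin A,x\in E\}$ with $t=2^{-i}\ge1/n$, so that $\mu(b)\ge n^{-\kappa-1}/2$. If $m_b\ge1/n$, then for $r\ge\ln n$,
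$$
M_r^{1+1/r}\ge(\mu(b)^{1/r}m_b)^{1+1/r}\ge m_b/C_\kappa .
$$
Also $\sum_{r\ge\ln n}a_r\ge(\ln n)^{-4}/C$. By (A.2), in all cases $m_b\le C_\kappa\eta_n$.

Let $\tau(w)\in[0,1]$ be the model probability that $G\not\subseteq A$, given $X=x$ and $G\subseteq B(y)$. Then
$$
u_{h_b}=\mathbf 1\{x\in E\}\big[t\mathbf 1\{y\notin A\}-\ln(1+(e^t-1)\tau)\big].
$$
Put $\Delta=\mathbb E[\mathbf 1\{X\in E\}(\mathbf 1\{Y\notin A\}-\tau)]$ and $p_E=P(X\in E)$. Since $e^t-1\le t+t^2$ for $t\le1$, we have $m_b\ge t\Delta-2t^2p_E$.

If $p_E>\eta_n$, choose a dyadic $t$ between $\frac12\sqrt{\eta_n/p_E}$ and $\sqrt{\eta_n/p_E}$. This gives $\Delta\le C_\kappa\sqrt{p_E\eta_n}$. If $p_E\le\eta_n$, the same bound follows from $\Delta\le p_E$.

Averaging $\tau$ over blocks with the model's probabilities gives $1-\nu_\theta(A|x)$. By the Pinsker and Cauchy–Schwarz inequalities, $\Delta$ therefore differs from the left side of (3.5) by at most $\sqrt{p_EK^B(\theta)}$. By (A.2), this is at most $C\sqrt{p_E\lambda_n}$. $\blacksquare$

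**Proof of Corollary 3.1.** We may assume $\eta_n\le1$. Let $E$ be a dyadic cube of side $2^{-j}$ containing $x$. Dividing (3.5) by $P(X\in E)$ and using the Hölder condition gives
$$
\nu_\theta(A|x)-p(A|x)\le C'\big(2^{-js}+\sqrt{2^{jd_X}\eta_n}\big).
$$
Take the largest $j$ with $2^j\le\eta_n^{-1/(2s+d_X)}$. Then $2^j\le n$, so the weight condition holds with $\kappa=2\kappa'$. $\blacksquare$

**Proof of Corollary 3.2.** The function $u_h$ is linear in $h$, so (B.1) holds. Lemmas B.3–B.5 use only (B.1) and the bounds on $\ell_\theta$. The same is true of the proofs of Theorems 3.2(i), 3.3, 3.4(i)–(ii) and 3.5(i)–(ii).

If $\theta\in\Theta_I(P)$, all gains are non-positive. Otherwise $\Delta=\mathbb E[\mathbf 1\{X\in E\}\varphi_j]>0$ for some $j$ and $E\in\mathcal A$. The corresponding test function, scaled by $t\le1$, has gain $t\Delta-t^2p_E/R$, which is positive for small $t$. This gives Theorem 3.2(ii). The proof of Theorem 3.5(iii) applies with this $\Delta$, with $K^B=0$, and with the bound $\Delta\le Cp_E$. $\blacksquare$

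## Appendix B. Lemmas Used in the Proofs

Assumption 1 is maintained throughout. Vector and matrix arguments are treated coordinate by coordinate.

**Lemma B.1.** *(i) The function $u_h$ is concave in $h$, with $u_0=0$, $|u_h-u_{h'}|\le2|h-h'|$ and $u_h\le\ln(1/c)$. For $j=1,2,3$, $\|\nabla^ju_h\|\le C_0\min\{1,|h|\}$, where $C_0$ does not depend on $R$.*

*(ii) The function $\ell_\theta$ and its first three derivatives are bounded. For $b=(k,i)$ and $b'=(k,i+1)$,*
$$
\|\nabla^jg_b\|\le C|h_b|\le CR\quad(j=0,\dots,3),\qquad g_{b'}\ge\tfrac12g_b+|h_b|^2/(4R).\tag{B.1}
$$

*Proof.* Assumption 1(c) gives $\nu_\theta(B|x)\ge c$ for every block $B$. So $\ell_\theta$ and $\tilde\pi(S)=\pi_\theta(S|x)/\nu_\theta(B|x)$, for $S\subseteq B$, are bounded with bounded derivatives. The function $h\mapsto\ln\sum_S\tilde\pi(S)\exp(\max_Sh)$ is convex and 1-Lipschitz in the maximum norm, and it vanishes at zero. This gives the first three claims.

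With $\bar h$ the maximum of $h(\cdot,x)$ over $B(y)$, write
$$
u_h=h(y,x)-\bar h-\ln\Lambda,\qquad\Lambda=\sum_{S\subseteq B(y)}\tilde\pi(S)e^{\max_Sh-\bar h}.
$$
Assumption 1(c), applied to an outcome attaining $\bar h$, gives $c\le\Lambda\le1$. Hence $u_h\le\ln(1/c)$. The $\tilde\pi(S)$ sum to one, so
$$
\nabla^j\Lambda=\sum_S\nabla^j\tilde\pi(S)\,(e^{\max_Sh-\bar h}-1),
$$
which is bounded by a constant times $\min\{1,|h|\}$. This proves (i) and the first part of (B.1). The second part follows from $h_{b'}=h_b/2$ and $u_{h/2}\ge u_h/2$. $\blacksquare$

**Lemma B.2.** *For all $\theta$ and $P$, $K-K^B=\sup_hPu_h=\sup_kPu_{h_k}$, where $h$ ranges over bounded measurable functions.*

*Proof.* Fix $x$. The elements of $\mathfrak q_{\theta,x}$ are the mixtures $\sum_B\nu_\theta(B|x)q_B$, where each $q_B$ ranges independently over the compact convex set $\mathfrak q_B=\{\sum_{S\subseteq B}\tilde\pi(S)\sigma_S\}$. By the chain rule, the minimal divergence is the block divergence plus $\sum_Bp(B|x)\min_{q_B}\mathrm{KL}(p_B\|q_B)$, where $p_B$ is $p(\cdot|x)$ conditioned on $B$.

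The Gibbs variational formula states that $\mathrm{KL}(p_B\|q_B)=\sup_h\{p_B^\top h-\ln q_B^\top e^h\}$. The expression in braces is continuous, concave in $h$ and convex in $q_B$. Since $\mathfrak q_B$ is compact and convex, the minimax theorem of Sion (1958) allows the minimum and supremum to be exchanged. Also
$$
\max_{q_B\in\mathfrak q_B}q_B^\top e^h=\sum_S\tilde\pi(S)\max_Se^h .
$$
The within-block term at $x$ is therefore $\sup_{h\in\mathbb R^{\mathcal Y}}\sum_yp(y|x)u_h(y,x)$.

By continuity, rational vectors suffice in this supremum. Enumerate them, starting with zero. The maximum over the first $N$ is attained by a measurable simple function of $x$, and monotone convergence gives the first equality. Each such function is a limit in $L^1(P_X)$ of listed functions. The Lipschitz bound in Lemma B.1(i) then gives the second equality. $\blacksquare$

**Lemma B.3.** *Fix $r\ge4$, $\theta$ and any $P\in\mathcal P$. Write $\gamma=1/r$, $M=M_r(\theta;P)$, $v_b=P|h_b|^2$ and $\|f\|_*=\|f\mathbf 1\{m>0\}\|_r$. Then $M\le C$, and the following hold.*

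*(i) For every non-negative $z=(z_b)$,*
$$
\|z\sqrt v\|_*\le C\|z\|_{2r}\sqrt M,\qquad\|\nabla m\|_*+\|\nabla^2m\|_*\le C\sqrt M .\tag{B.2}
$$

*(ii) If $M>0$, then $\Phi_r$ is three times continuously differentiable near $m$ in the supremum norm, and for $j\le3$,*
$$
|\Phi_r^{(j)}(m)[f_1,\dots,f_j]|\le Cr^{j-1}M^{1+\gamma-j}\prod_{l=1}^j\|f_l\|_* .\tag{B.3}
$$
*If $f_j$ depends on $w$, the $L^2(P')$ norm of the left side obeys the same bound, for any $P'$, with $f_j$ replaced by $b\mapsto\|f_{j,b}\|_{L^2(P')}$.*

*(iii) The map $\theta\mapsto\Phi_r(m(\theta;P))$ is twice continuously differentiable, and*
$$
\|\nabla\Phi_r(m)\|\le CM^{1/2+\gamma},\qquad\|\nabla^2\Phi_r(m)\|+\|\xi_r\|_{L^2(P)}\le CrM^\gamma .
$$
*If $M>0$, then also $\sup_w\|\xi_r\|\le CrM^{\gamma-1/2}$. Consequently $Q(\cdot\,;P)$ is twice continuously differentiable.*

*Proof.* The bound $M\le C$ follows from (B.1).

(i) By (B.1), $v_b\le4R(m_{b'})_+$ whenever $m_b>0$. Since $\mu(b)=2\mu(b')$, this gives $\|v\|_*\le8RM$. Hölder's inequality yields the first bound. The second follows because $\|\nabla^jm_b\|\le C\sqrt{v_b}$.

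(ii) The function $t_+^r$ has three continuous derivatives. Hence so does $\mathcal S(f)=\sum_b\mu(b)(f_b)_+^r$. By Hölder's inequality,
$$
|\mathcal S^{(j)}(m)[f_1,\dots,f_j]|\le r^jM^{r-j}\prod_l\|f_l\|_* .
$$
Now $\Phi_r=\mathcal S^{(1+\gamma)/r}$. Every term produced by the chain rule carries the factor $(1+\gamma)/r$, and (B.3) follows.

As a function of $f_j$, the derivative has the form $\sum_b\mu(b)\chi_bf_{j,b}$, with $\chi_b=0$ unless $m_b>0$. Choosing the signs of $f_j$ in (B.3) shows that the same bound holds for $\sum_b\mu(b)|\chi_b||f_{j,b}|$. Minkowski's inequality gives the last claim.

(iii) Where $M>0$, we have $\nabla\Phi_r(m)=\Phi_r'[\nabla m]$ and $\nabla^2\Phi_r(m)=\Phi_r'[\nabla^2m]+\Phi_r''[\nabla m,\nabla m]$. The functions $g_b$ and $\nabla g_b$ are bounded by $C$, and their $L^2(P)$ norms by $C\sqrt{v_b}$. All the stated bounds then follow from (3.2), (B.2) and (B.3).

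Where $M>0$, Hölder's inequality also gives $\|\nabla M\|\le\|\nabla m\|_*\le C\sqrt M$. As $M$ is continuous and $\Theta$ is convex, $\sqrt M$ is Lipschitz on $\Theta$. At distance $t$ from a zero of $M$, the function $\Phi_r(m)$ and its first two derivatives are thus $O(t^{2+2\gamma})$, $O(t^{1+2\gamma})$ and $O(t^{2\gamma})$. So both derivatives exist, vanish and are continuous at that zero. Finally, the series for the derivatives of $J$ converge uniformly because $\sum_ra_rr<\infty$. $\blacksquare$

**Lemma B.4.** *Let the sample be i.i.d. from $P$, and fix $r$ and $\theta$. For $t\in[0,1]$, let $P^t=(1-t)P+tP_n$. Let $m^t$, $v^t$, $M(t)$ and $\|\cdot\|_{[t]}$ be the objects $m$, $v$, $M$ and $\|\cdot\|_*$ of Lemma B.3 at $P^t$. Put $\delta=m^1-m^0$. There are a constant $C_1\ge1$ and a random variable $Z\ge1$ with*
$$
\mathbb EZ^2\le Cr\tag{B.4}
$$
*such that, with $e=Z^2/n$, for all $t$,*
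$$
\|\delta\|_{[t]}+\|\nabla\delta\|_{[t]}\le C\big(\sqrt{eM(t)}+e\big),\qquad\|\sqrt{v^1}\|_{[t]}\le C\big(\sqrt{M(t)}+\sqrt e\big),\tag{B.5}
$$
$$
\big|\sqrt{M(t)}-\sqrt{M(0)}\big|\le C_1\sqrt e .\tag{B.6}
$$
*A single $Z$ serves for all $\theta\in\Theta$ if (B.4) is weakened to $\mathbb EZ^2\le C(r+\ln n)$.*

*Proof.* Let $Z_b$ be the smallest $z\ge1$ such that
$$
\|(P_n-P)f\|\le z\sqrt{v^0_b/n}+z^2/n\qquad\text{for }f\in\{g_b,\nabla g_b,|h_b|^2\}.\tag{B.7}
$$
Each such $f$ is bounded by $C$ and has second moment at most $Cv^0_b$. Bernstein's inequality gives $\Pr(Z_b>z)\le C\exp(-z^2/C)$, and hence $\mathbb EZ_b^{2r}\le(Cr)^r$. Let $Z=(\sum_b\mu(b)Z_b^{2r})^{1/(2r)}$. Then (B.4) follows from Jensen's inequality.

Put $s_b=Z_b/\sqrt n$. By (B.7), $|v^t_b-v^0_b|\le s_b\sqrt{v^0_b}+s_b^2$. Treating the cases $\sqrt{v_b^0}\ge s_b$ and $\sqrt{v_b^0}<s_b$ separately, we get
$$
\big|\sqrt{v^t_b}-\sqrt{v^0_b}\big|\le2s_b .\tag{B.8}
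$$
So $|\delta_b|$ and $\|\nabla\delta_b\|$ are at most $s_b\sqrt{v^t_b}+3s_b^2$, and $\sqrt{v^1_b}\le\sqrt{v^t_b}+4s_b$. Since $P^t$ is a probability distribution, (B.2) applies to it, and (B.5) follows.

The function $M(t)$ is Lipschitz, with derivative zero almost everywhere on $\{M=0\}$. Elsewhere $|M'(t)|\le\|\delta\|_{[t]}$. By (B.5), the derivative of $\sqrt{M(t)+e}$ is bounded by $C\sqrt e$ almost everywhere. This gives (B.6).

For the last claim, require (B.7) for all $\theta$. The functions involved are uniformly Lipschitz in $\theta$, and $v^0_b$ does not depend on $\theta$. Replacing $\Theta$ by a $1/n$-net therefore costs at most $C/n$. A union bound gives $\Pr(Z_b>z)\le Cn^{d_\theta}\exp(-z^2/C)$, so $\mathbb EZ_b^{2r}\le(C(r+\ln n))^r$. The rest is unchanged. $\blacksquare$

**Lemma B.5.** *Let the sample be i.i.d. from $P$. There is a random variable $e_n\ge0$ with $\mathbb Ee_n\le C\ln n/n$ such that, for all $\theta,\theta'\in\Theta$ and $f=\ell_\theta-\ell_{\theta'}$,*
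$$
\big|\sqrt{J_n(\theta)}-\sqrt{J(\theta;P)}\big|\le\sqrt{e_n},\qquad\big|\sqrt{P_nf^2}-\sqrt{Pf^2}\big|\le\sqrt{e_n},\qquad|(P_n-P)f|\le\sqrt{e_nPf^2}+e_n .
$$

*Proof.* The number $\sqrt J$ is the norm of the sequence $(\sqrt{M_r})^{1+1/r}$ in $\ell^2$ with weights $a_r$. The maps $t\mapsto t^{1+1/r}$ are uniformly Lipschitz on bounded sets. Let $Z_{(r)}$ be the variable in the uniform version of Lemma B.4. By (B.6) and Minkowski's inequality,
$$
\sup_\theta\big|\sqrt{J_n(\theta)}-\sqrt{J(\theta;P)}\big|^2\le\frac Cn\sum_ra_rZ_{(r)}^2 ,
$$
which has expectation at most $C\ln n/n$.

Next, $f$ and $f^2$ are bounded by $C$ and have second moments at most $CPf^2$. Both are uniformly Lipschitz in $(\theta,\theta')$, as is $\sqrt{Pf^2}$. Bernstein's inequality on a $1/n$-net of $\Theta^2$ yields $Z\ge1$ with $\mathbb EZ^2\le C\ln n$ such that $|(P_n-P)f|$ and $|(P_n-P)f^2|$ are at most $Z\sqrt{Pf^2/n}+Z^2/n$ for all $\theta,\theta'$. The argument for (B.8) then bounds the difference of square roots by $2Z/\sqrt n$. Take $e_n=4Z^2/n+(C/n)\sum_ra_rZ_{(r)}^2$. $\blacksquare$
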